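# How many data points must cross-validation leave out? Adaptive surrogate models and quantile estimates in a simulation model

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a simulation model $Y=m(X)$, an independent sample of $(X,Y)$ of size $n$, and $M\ge2$ rules for constructing a surrogate of $m$. The rules are arbitrary, except that they ignore the order of the data. We ask how many data points must be withheld from them in order to choose among them. Let $\Delta$ be the smallest bound on the supremum norm error which one of the rules satisfies on all subsamples of size $n-t$. For $t=2\lceil\log(M/\delta)\rceil<n$ we show that leave-$t$-out cross-validation, followed by refitting and a pointwise truncation, yields with probability at least $1-\delta$ a surrogate whose error is at most $\Delta$ outside a set of measure $e\lceil\log(M/\delta)\rceil/n$. For general $t\ge1$ and confidence level $9/10$, the best bound which any procedure can guarantee for the measure of the set where its error exceeds $2\Delta$ is of order $\min\{1,sM^{1/s}/n\}$, where $s=\min\{t,\lceil\log M\rceil\}$. For $t=0$ no procedure can guarantee a measure tending to zero, which gives a negative answer to a question of Kohler and Krzyżak on $k$-fold cross-validation. We also bound from above and below the number of subsamples needed, and we derive an oracle inequality and finite sample confidence bounds for the quantiles of $Y$.

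*AMS classification:* Primary 62G05; secondary 62G15, 62C20.

*Key words and phrases:* Adaptation, cross-validation, minimax lower bound, oracle inequality, quantile estimation, surrogate model.

## 1 Introduction

Let $X$ be an $\mathbb R^d$-valued random variable with distribution $\mathbf P_X$ and let $m:\mathbb R^d\to\mathbb R$ be measurable. We think of $X$ as the uncertain input of a computer experiment and of $m$ as the simulator. Runs of the simulator are expensive, while copies of $X$ are cheap. The task is to estimate the quantile
$$q_\alpha=\inf\{y\in\mathbb R: G(y)\ge\alpha\},\qquad G(y)=\mathbf P\{m(X)\le y\},$$
from the data
$$\mathcal D_n=\{(X_1,m(X_1)),\dots,(X_n,m(X_n))\},\tag{1}$$
where $X,X_1,X_2,\dots$ are independent and identically distributed. In particular we do not choose the design points; for that problem see, e.g., Gu and Rey (2024).

The sample quantile typically has an error of order $n^{-1/2}$. For sufficiently smooth $m$ one does better by fitting a surrogate $m_n$ of $m$ and computing, for a large $N$,
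$$\hat q_\alpha=\inf\{y\in\mathbb R:\hat G(y)\ge\alpha\},\qquad \hat G(y)=\frac1N\sum_{i=1}^N\mathbf 1_{\{m_n(X_{n+i})\le y\}}\tag{2}$$
(cf. Enss et al. (2016)). Usually many methods and parameter values are available for the surrogate, and the data have to decide between them.

Kohler and Krzyżak (2016) proposed to take the candidate with the smallest maximal absolute error on testing data. For a set $K\subseteq\mathbb R^d$, $n$ testing points and $M$ given functions $f_p$, where $M/n^r\to0$, they proved that the selected function satisfies
$$\mathbf P_X\Big(\Big\{x\in K:|f_{\hat p}(x)-m(x)|>2\min_p\|f_p-m\|_{\infty,K}\Big\}\Big)\le r\cdot\frac{\log n}{n}\tag{3}$$
with probability tending to one. When the candidates have to be fitted, they split the sample, so the comparison is with candidates which have seen only half of the expensive data. To avoid this loss they introduced a $k$-fold cross-validation followed by a refit on all data. Whether it satisfies a bound like (3) is left open in their Remark 2.

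Behind this question lies a general conflict. If $t$ points are used for testing, then the candidates see $n-t$ points, and the bound on the exceptional set is of order $(\log M)/t$. The classical oracle inequalities for cross-validation of arbitrary estimates behave in the same way, since their remainder is governed by the size of one testing fold (cf. van der Vaart, Dudoit and van der Laan (2006) and the survey by Arlot and Celisse (2010)). General high probability bounds for small folds assume that the estimates are stable (cf. Kearns and Ron (1999), Bousquet and Elisseeff (2002) and Liang and Barber (2023)). Without stability, Bian and Barber (2023) showed that jackknife+ prediction intervals can fail almost completely on a fixed fraction of the training samples, and their positive result for $k$ folds again depends on the fold size. Lower bounds for $k$-fold risk estimates in classification are given by Nachum, Urbanke and Weinberger (2026).

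In this paper we show that the conflict disappears once $t$ is of order $\log M$, provided each candidate is judged by its worst error over the subsamples used. We assume only that the candidates do not depend on the order of the data. The results are as follows.

1. No procedure satisfies (3) in comparison with the candidates fitted to all $n$ points, even for $M=2$ (Proposition 1).
2. Leave-$t$-out cross-validation with $t=2\lceil r\log n\rceil$ and a truncated refit satisfies (3) in comparison with the worst errors of the candidates on the subsamples of size $n-t$. The factor $2$ is replaced by $1$, and the right-hand side changes only by a factor $1+o(1)$ (Theorem 1 and Remark 2). Thus the training data serve as a testing sample of size $n$ at the same time.
3. With the factor $2$ and a fixed confidence level, the optimal measure of the exceptional set is of order $tM^{1/t}/n$ for $1\le t\le\log M$ and of order $(\log M)/n$ for larger $t$, as long as these numbers are below one. The lower bound holds for all procedures. It also shows that a comparison over few subsamples permits no better order than splitting of the sample (Theorem 2 and Corollary 1).

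We apply these results to the quantile estimate (2) in Theorem 3. The inequality behind them also holds for noisy data (Theorem 4).

Several ingredients come from earlier work. The simplest case of our Lemma 1, with one omitted point and one test point, is essentially the theorem on the jackknife-minmax in Barber et al. (2021). Moments of a violation probability were obtained by counting subsets in Campi and Garatti (2008). Our truncation levels are minima of maxima over deletions of data points. Such quantities underlie the shifted inverse mechanism in differential privacy (Fang, Dong and Yi (2022), Linder et al. (2025)). Steinke and Steinke (2025) combined that mechanism with covering designs, and found for the private release of a real-valued statistic a trade-off between deleted points and number of subsamples of the same form as in our Remark 3. Our lower bound uses random binning in the spirit of Slepian and Wolf (1973).

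We write $[n]=\{1,\dots,n\}$, $z_+=\max\{z,0\}$ and $\|f\|_{\infty,K}=\sup_{x\in K}|f(x)|$. The logarithm is the natural one, and an $r$-set is a set with $r$ elements. A maximum of nonnegative numbers over an empty index set is zero. The definitions of $q_\alpha$ and $\hat q_\alpha$ are used for all real $\alpha$, with $\inf\mathbb R=-\infty$ and $\inf\emptyset=\infty$. We write $Z_n=O_{\mathbf P}(a_n)$ if $Z_n/a_n$ is bounded in probability. All suprema which occur are assumed to be measurable.

Section 2 contains the main results, Section 3 three examples, and Section 4 the proofs.

## 2 Main results

Let $K\subseteq\mathbb R^d$ be nonempty and measurable, and let $\mathcal P$ be a set of $M$ parameters. For each $p\in\mathcal P$ we are given a *rule*, i.e., a measurable way of turning a finite data set into a function $\mathbb R^d\to\mathbb R$ which does not depend on the order of the data. For $I\subset[n]$ we denote by $m_{I,p}$ the function which rule $p$ produces from (1) after the points with indices in $I$ have been **left out**. So $m_{\emptyset,p}$ is the fit to all data.

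For a family $\mathcal I$ of subsets of $[n]$, the cross-validation criterion is
$$R_p=\max_{I\in\mathcal I}\ \max_{i\in I,\,X_i\in K}|m_{I,p}(X_i)-m(X_i)|,\tag{4}$$
and the error of rule $p$ is
$$\Delta_p=\max_{I\in\mathcal I}\|m_{I,p}-m\|_{\infty,K}.\tag{5}$$
Clearly $R_p\le\Delta_p$.

### 2.1 Cross-validation followed by refitting

The $k$-fold estimate of Kohler and Krzyżak (2016) takes for $\mathcal I$ a partition of $[n]$ into $k$ folds, minimizes (4), and returns $m_{\emptyset,\hat p}$. Neither this estimate nor any other satisfies (3) with $f_p=m_{\emptyset,p}$.

**Proposition 1.** *Let $n\in\mathbb N$ and let $X$ be uniformly distributed on $K=[0,1]$. For $p\in\{0,1\}$ let $m_{I,p}(x)=p\cdot x^n+P(x)$, where $P$ is the polynomial of smallest degree for which this function interpolates the data with indices outside $I$. Then for every, possibly randomized, estimate $\hat m$ based on $\mathcal D_n$ there is a polynomial $m$ such that $\min_p\|m_{\emptyset,p}-m\|_{\infty,K}=0$ almost surely and*
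$$\mathbf P\big\{\mathbf P_X(\{x:\hat m(x)\ne m(x)\})\ge1/2\big\}\ge1/3.$$

**Remark 1.** The plain refit also fails if the errors on the folds are included in the comparison. Let $m=0$, let the first rule always return a small constant $\epsilon>0$, and let the second return $0$ on fewer than $n$ points and $1$ otherwise. Cross-validation selects the second rule, whose refit has error $1$ everywhere. Hence both the comparison and the refit have to be changed.

### 2.2 Adaptive choice of a surrogate model by leave-$t$-out cross-validation

Let $1\le s\le t<n$ be integers and let $\pi\in(0,1]$. We include each $t$-subset of $[n]$ in $\mathcal I$ with probability $\pi$, independently of the other subsets and of the data. The main case is $\pi=1$, which is leave-$t$-out cross-validation. Smaller values of $\pi$ reduce the expected number $B=\pi\binom nt$ of subsamples.

We call $\mathcal I$ *$r$-covering* if every $r$-subset of $[n]$ is contained in a member of $\mathcal I$, and we write $\rho_r$ for the probability that $\mathcal I$ is not $r$-covering. If $\mathcal I$ is $s$-covering, set
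$$\overline m_p(x)=\min_{|J|=s}\ \max_{I\in\mathcal I,\,I\supseteq J}m_{I,p}(x),\qquad \underline m_p(x)=\max_{|J|=s}\ \min_{I\in\mathcal I,\,I\supseteq J}m_{I,p}(x),\tag{6}$$
where $J$ ranges over subsets of $[n]$. Otherwise set both functions equal to zero. We shall see that $\underline m_p\le\overline m_p$ if $\mathcal I$ is $2s$-covering. Our estimate is the refit, truncated at these two levels:
$$\hat p=\arg\min_{p\in\mathcal P}R_p,\qquad m_n(x)=\max\big\{\underline m_{\hat p}(x),\,\min\{m_{\emptyset,\hat p}(x),\overline m_{\hat p}(x)\}\big\}.\tag{7}$$
A second estimate can also be used when $t<2s$. With $\gamma_p=\frac12\sup_{x\in K}(\underline m_p(x)-\overline m_p(x))_+$ it is defined by
$$\tilde p=\arg\min_{p\in\mathcal P}(R_p+\gamma_p),\qquad \tilde m_n=\tfrac12\big(\underline m_{\tilde p}+\overline m_{\tilde p}\big).$$
Neither estimate uses $\mathbf P_X$ or any value of $m$ besides those in (1).

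**Theorem 1.** *Let the distribution of $X$, the measurable function $m$ and the $M$ rules be arbitrary. Let $1\le s\le t<n$, let $\mathcal I$, $m_n$ and $\tilde m_n$ be as above, let $\delta\in(0,1)$ and set*
$$v=\frac1n\cdot\Big(\frac{s!\cdot M}{\delta}\Big)^{1/s}.\tag{8}$$

**a)** *If $2s\le t$, then with probability at least $1-\delta-\rho_{2s}$*
$$\mathbf P_X\big(\{x\in K:|m_n(x)-m(x)|>R_{\hat p}\}\big)\le v,\qquad\text{where}\quad R_{\hat p}\le\min_{p\in\mathcal P}\Delta_p.\tag{9}$$

**b)** *With probability at least $1-\delta-\rho_s$*
$$\mathbf P_X\Big(\Big\{x\in K:|\tilde m_n(x)-m(x)|>2\min_{p\in\mathcal P}\Delta_p\Big\}\Big)\le v.$$

**c)** *Let $1\le r\le t$. Then $\rho_r=0$ if $\pi=1$, and in general*
$$\rho_r\le n^r\cdot\exp\Big(-B\cdot\Big(\frac t{en}\Big)^r\Big).\tag{10}$$

**Remark 2.** Take $\pi=1$, $s=\lceil\log(M/\delta)\rceil$ and $t=2s$. Then $v\le e\,(s!)^{1/s}/n\le e\,s/n$, and Stirling's formula gives
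$$v\le(1+o(1))\cdot\frac{\log(M/\delta)}n\qquad(M/\delta\to\infty).$$
The usual union bound for $n$ *additional* testing points gives $\log(M/\delta)/n$. If instead $t$ of the given points are split off, it gives $\log(M/\delta)/t$, which here is about $1/2$. If $M/n^r\to0$, the choice $\delta=M/n^r$ yields the version of (3) announced in the introduction.

**Remark 3.** For $\pi=1$ each rule is fitted $\binom nt$ times. By (10), any
$$B\ge\Big(\frac{en}t\Big)^{2s}\cdot\log\frac{n^{2s}}\delta$$
suffices for (9) to hold with probability at least $1-2\delta$. For a fixed ratio $n/t$ and $s$ as in Remark 2, this threshold is polynomial in $M/\delta$ and logarithmic in $n$. If some rule has, at sample size $n-t$, a supremum norm error of at most $\epsilon$ with probability at least $1-\eta$, then $\min_p\Delta_p\le\epsilon$ with probability at least $1-B\eta$.

### 2.3 Lower bounds

The next result applies to every estimate, whether or not it uses cross-validation. The estimate may be randomized, and it may use the rules, the family $\mathcal I$ and the distribution of $X$.

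**Theorem 2.** *There are absolute constants $c_1,c_2>0$ with the following property. Let $M\ge2$ and $1\le t<n$, and let $X$ be uniformly distributed on $K=[0,1]$. Let $\mathcal I$ be any family of subsets of $[n]$ with at most $t$ elements each, either fixed or random and independent of the data, and let $B\ge\max\{1,\mathbf E|\mathcal I|\}$. Let $w$ be one of the following numbers:*

*(i) $w=\min\{1,(\log M)/n\}$;*

*(ii) $w=\min\{1,(\log M)/t\}$, provided that $M\ge c_2B^2$;*

*(iii) $w=\min\{1,\,s/t,\,sM^{1/s}/n\}$, provided that $s\in\mathbb N$, $s\le\log M$ and $B\le(en/t)^s$.*

*Then there are $M$ rules, each a least squares estimate over a finite set of functions, such that for every estimate $\hat m$ based on $\mathcal D_n$ there is a function $m$ with*
$$\mathbf P\Big\{\min_{p}\Delta_p=0\ \text{ and }\ \mathbf P_X\big(\{x:|\hat m(x)-m(x)|\ge1/2\}\big)\ge c_1w\Big\}\ge\frac18.\tag{11}$$

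Theorems 1 and 2 together determine the price of adaptation. Let $\mathcal I$ consist of all $t$-subsets of $[n]$. Define $v^*(n,t,M)$ as the infimum of all $v\ge0$ with the following property: for every $d$, $\mathbf P_X$ and $K$ and every list of $M$ rules there is an estimate $\hat m$ such that for all measurable $m$
$$\mathbf P\Big\{\mathbf P_X\Big(\Big\{x\in K:|\hat m(x)-m(x)|>2\min_p\Delta_p\Big\}\Big)>v\Big\}\le\frac1{10}.\tag{12}$$

**Corollary 1.** *There is an absolute constant $c_3>0$ such that for $M\ge2$, $1\le t<n$ and $s=\min\{t,\lceil\log M\rceil\}$*
$$c_3\cdot\min\Big\{1,\frac{sM^{1/s}}n\Big\}\le v^*(n,t,M)\le10\cdot\min\Big\{1,\frac{sM^{1/s}}n\Big\}.$$
*The same holds if the factor $2$ in (12) is replaced by any larger number.*

**Proof.** The upper bound follows from $v^*\le1$ and Theorem 1 b) with $\pi=1$ and $\delta=1/10$. If $t\le\log M$, the lower bound is case (iii) of Theorem 2 with $s=t$, since $\binom nt\le(en/t)^t$. Otherwise $s=\lceil\log M\rceil$ and $sM^{1/s}\le3e\log M$, so case (i) applies. $\square$

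In particular, if $\log M=o(n)$, then an exceptional set of order $(\log M)/n$ can be guaranteed if and only if $t$ is at least of order $\log M$. With one omitted point the optimal order is $\min\{1,M/n\}$.

**Remark 4.** Theorem 2 explains why (5) has to involve many subsamples. For $k$ folds we have $B=k$ and $t=\lceil n/k\rceil$. If $M\ge c_2k^2$, then by (ii) no procedure improves on the order $(\log M)/t$, which is obtained by testing on a single fold.

More generally, let $M\to\infty$, $t=o(n)$ and $\log M=o(n)$. Apply (iii) with $s=\lfloor\kappa\log M\rfloor$ and note that $\kappa e^{1/\kappa}\to\infty$ as $\kappa\to0$. It follows that for each $C>0$ there is a $\kappa>0$ such that the bound $C(\log M)/n$ eventually requires more than $(en/t)^{\lfloor\kappa\log M\rfloor}$ subsamples. So the exponent in Remark 3 has the right order for fixed $\delta$.

**Remark 5.** Two questions are not settled here. For $t=o(\log M)$ and factor $1$ in place of $2$, our upper bound has the exponent $1/\lfloor t/2\rfloor$ (if $t\ge2$) and our lower bound has the exponent $1/t$. Furthermore, the lower bounds concern the surrogate. We do not claim that the remainder in the quantile bound below is optimal.

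### 2.4 Application to surrogate quantile estimates

The number $R_{\hat p}$ in (9) is observable. Therefore Theorem 1 gives confidence bounds as well as a rate of convergence.

**Theorem 3.** *Let $\pi=1$ and $t=2s<n$, define $m_n$ by (7) and define $\hat q_\alpha$ by (2).*

**a)** *Let $\delta\in(0,1)$, let $v$ be given by (8) and set $\eta=v+\mathbf P_X(K^c)+\sqrt{\log(2/\delta)/(2N)}$. With probability at least $1-2\delta$ we have, simultaneously for all $\alpha\in(0,1)$,*
$$\hat q_{\alpha-\eta}-R_{\hat p}\le q_\alpha\le\hat q_{\alpha+\eta}+R_{\hat p}.$$

**b)** *Fix $\alpha\in(0,1)$ and assume that $m(X)$ has a density which is continuous and positive at $q_\alpha$. Let the rules, $M=M_n\ge2$, $K=K_n$ and $N=N_n$ depend on $n$, with $(\log M_n)/n\to0$, $\mathbf P_X(K_n^c)\to0$ and $N_n\to\infty$. Then for $s=\lceil\log M_n\rceil$*
$$\Big(|\hat q_\alpha-q_\alpha|-\min_{p}\Delta_p\Big)_+=O_{\mathbf P}\Big(\frac{\log M_n}n+\mathbf P_X(K_n^c)+\frac1{\sqrt{N_n}}\Big).$$

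Here the candidates are fitted to $n-2\lceil\log M_n\rceil$ points, and their error enters with constant one.

### 2.5 Prediction intervals for noisy data

Now let $(X,Y),(X_1,Y_1),\dots$ be independent and identically distributed in $\mathbb R^d\times\mathbb R$, with arbitrary distribution. We consider one rule and omit the index $p$. Let $\pi=1$ and $t=2s<n$, and let $m_n$ be the truncated refit (7). For $\nu\in\{0,\dots,n-1\}$ let $Q$ be the $(\nu+1)$-th largest of the numbers
$$\max_{I\in\mathcal I,\,i\in I}|m_I(X_i)-Y_i|\qquad(i\in[n]).$$

**Theorem 4.** *Let $V$ be the conditional probability of $\{|Y-m_n(X)|>Q\}$ given the $n$ data points. Then*
$$\mathbf EV^r\le\prod_{j=1}^r\frac{\nu+j}{n+j}\qquad(r=1,\dots,s).\tag{13}$$

**Remark 6.** The right-hand side of (13) is the $r$-th moment of the Beta distribution with parameters $\nu+1$ and $n-\nu$. This is the distribution of $V$ for a rule which ignores the data and has continuously distributed residuals (Wilks (1941)), so (13) cannot be improved.

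If $\beta\in(0,1)$ and $\nu+1=\lfloor\beta(n+1)\rfloor\ge1$, then $\mathbf EV\le\beta$. By Markov's inequality, $V\le(\beta+s/n)\,\delta^{-1/s}$ with probability at least $1-\delta$. For $t\ge\log(1/\delta)$ this bound is
$$\beta+O\Big(\frac{\log(1/\delta)}t+\frac tn\Big).$$
With $t$ omitted points per fit, the bound of Vovk (2012) for split conformal prediction is $\beta+\sqrt{\log(1/\delta)/(2t)}$, and the bound of Bian and Barber (2023) for CV+ with $k$ folds is $2\beta+\sqrt{2\log(k/\delta)/t}$. Our intervals use the worst residual of each point, so they can be wider if the rule is unstable.

## 3 Examples

**Nearest neighbors.** The functions (6) can have a simple form. Take the nearest neighbor rule, $\pi=1$ and $t=2s$, and suppose there are no distance ties. For fixed $J$, the values $m_I(x)$ with $I\supseteq J$ are the responses at the $s+1$ nearest neighbors of $x$ outside $J$. These are among the $2s+1$ nearest neighbors of $x$. Their maximum is smallest when $J$ removes the $s$ largest of these $2s+1$ responses, and the minimum is treated in the same way. Hence $\overline m(x)=\underline m(x)$ is the median of the responses at the $2s+1$ nearest neighbors. The criterion (4) is the largest absolute difference between the response at a point $X_i\in K$ and the response at one of its $2s$ nearest neighbors.

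**Scattered data approximation.** The maximum in (5) often does not affect the usual rate. Let $X$ have a density on $K=[0,1]^d$ which is bounded away from zero, and let $t=O(\log n)$. Suppose that one rule has an error of at most $C h^\beta$ whenever every point of $K$ is within distance $h\le h_0$ of a training point. Bounds of this kind are standard for kernel interpolation of smooth functions (cf. Wendland (2005)).

Divide $K$ into equal cubes of volume about $c\,(\log n)/n$. For large $c$, Chernoff's bound and the union bound show that with probability tending to one every cube contains more than $t$ sample points. Then no deletion of $t$ points empties a cube, so $\min_p\Delta_p=O_{\mathbf P}(((\log n)/n)^{\beta/d})$. The other rules may behave arbitrarily.

**Analytic functions.** Halving the sample can cost much more than a constant factor. Let $X$ be uniform on $K=[0,1]$, let $m(x)=e^x$, and let one of the rules be polynomial interpolation. With $j$ nodes its error at $x$ is $e^\xi\prod_i|x-X_i|/j!$ for some $\xi\in[0,1]$. For $t=o(n)$ we get
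$$\min_p\Delta_p\le\frac e{(n-t)!}=\exp\big(-(1+o(1))\,n\log n\big).$$
With $\lfloor n/2\rfloor$ nodes, the strong law of large numbers shows that the error at a fixed $x$ is almost surely $\exp(-(\frac12+o(1))\,n\log n)$, roughly the square root of this bound.

## 4 Proofs

### 4.1 Proof of Proposition 1

For $b\in\mathbb R^n$ write $P_b(x)=\sum_{j=1}^nb_jx^{j-1}$. Choose $m(x)=\theta x^n+P_b(x)$ at random, where $\theta$ is uniform on $\{0,1\}$ and the components of $b$ are normal with mean zero and standard deviation $\sigma=2^{n+1}$. All these variables are independent of each other and of the design. The $X_i$ are almost surely distinct, and then $m_{\emptyset,\theta}=m$.

Condition on the design and on the randomization of $\hat m$. Write
$$\omega(x)=\prod_{i=1}^n(x-X_i)=x^n-P_a(x),$$
and note that $\|a\|\le2^n$. With $b'=b+\theta a$ we have $m=\theta\omega+P_{b'}$, so the data, and hence $\hat m$, are determined by $b'$.

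The functions $P_{b'}$ and $\omega+P_{b'}$ differ almost everywhere. For each $b'$, the estimate therefore differs from at least one of them on a set of measure at least $1/2$. By Pinsker's inequality, the laws of $b'$ given $\theta=0$ and given $\theta=1$ have total variation distance at most $\|a\|/(2\sigma)\le1/4$. Thus $\hat m\ne m$ on a set of measure at least $1/2$ with probability at least $\frac12(1-\frac14)>\frac13$. By Fubini's theorem the assertion holds for some fixed $(\theta,b)$. $\square$

### 4.2 Proofs of Theorems 1 and 4

We begin with two lemmas on a single rule. Let $Z=(X,Y)$ and $Z_i=(X_i,Y_i)$, $i\in\mathbb N$, be independent and identically distributed, and let $\mathcal I$ be as in Subsection 2.2. For $z=(x,y)$ set $e_I(z)=|m_I(x)-y|\cdot\mathbf 1_K(x)$ and
$$R^{(i)}=\max_{I\in\mathcal I,\,i\in I}e_I(Z_i),\qquad \phi(z)=\min_{|J|=s}\ \max_{I\in\mathcal I,\,I\supseteq J}e_I(z).$$
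Let $Q$ be the $(\nu+1)$-th largest of $R^{(1)},\dots,R^{(n)}$.

**Lemma 1.** *Let $1\le r\le s\le t<n$ and $0\le\nu<n$, and set $W=\mathbf P\{\phi(Z)>Q\mid Z_1,\dots,Z_n,\mathcal I\}$. Then*
$$\mathbf EW^r\le\binom{\nu+r}r\Big/\binom{n+r}r.$$

**Proof.** *In the first step of the proof* we express $\mathbf EW^r$ by a count. Let $U=[n+r]$. Mark each $(n-t)$-subset $S$ of $U$ with probability $\pi$, independently of the other subsets and of $Z_1,\dots,Z_{n+r}$. Let $f^S$ be the function which the rule produces from $(Z_i)_{i\in S}$, and set $e^S(z)=|f^S(x)-y|\cdot\mathbf 1_K(x)$.

For an $n$-subset $T$ of $U$ and $i\in T$ define
$$R_T^{(i)}=\max_{S\subseteq T\setminus\{i\},\ S\text{ marked}}e^S(Z_i),\qquad \phi_T(z)=\min_{J\subseteq T,\,|J|=s}\ \ \max_{S\subseteq T\setminus J,\ S\text{ marked}}e^S(z),$$
and let $Q_T$ be the $(\nu+1)$-th largest of the numbers $R_T^{(i)}$, $i\in T$. The complements in $[n]$ of the marked subsets of $[n]$ have the distribution of $\mathcal I$. So we may assume $\phi=\phi_{[n]}$ and $Q=Q_{[n]}$.

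Call an $r$-subset $A$ of $U$ *exposed* if
$$\phi_{U\setminus A}(Z_i)>Q_{U\setminus A}\quad\text{for all }i\in A.$$
Given $Z_1,\dots,Z_n$ and $\mathcal I$, the variables $Z_{n+1},\dots,Z_{n+r}$ are independent copies of $Z$. Hence $\mathbf EW^r$ is the probability that $\{n+1,\dots,n+r\}$ is exposed. The joint law of the data and the marks is invariant under permutations of $U$, and the rule ignores the order of its data. Consequently all $r$-subsets are exposed with the same probability, and
$$\binom{n+r}r\cdot\mathbf EW^r=\mathbf E\,\big|\{A\subseteq U:A\text{ is exposed}\}\big|.\tag{14}$$

*In the second step of the proof* we show that there are never more than $\binom{\nu+r}r$ exposed sets. Suppose there is at least one. Choose an exposed set $A_0$ for which $Q_{U\setminus A_0}$ is minimal, and set
$$T_0=U\setminus A_0,\qquad E=\{i\in T_0:R^{(i)}_{T_0}>Q_{T_0}\}.$$
By the definition of $Q_{T_0}$ we have $|E|\le\nu$.

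Let $A$ be exposed, let $T=U\setminus A$ and let $i\in A\setminus A_0$. The set $A_0\setminus A$ is contained in $T$ and has at most $r\le s$ elements, so there is an $s$-set $J$ with $A_0\setminus A\subseteq J\subseteq T$. Then
$$T\setminus J\subseteq U\setminus(A\cup A_0)\subseteq T_0\setminus\{i\}.$$
This implies
$$R_{T_0}^{(i)}\ge\max_{S\subseteq T\setminus J,\ S\text{ marked}}e^S(Z_i)\ge\phi_T(Z_i)>Q_T\ge Q_{T_0},$$
i.e., $i\in E$. Thus every exposed set is contained in $A_0\cup E$, which has at most $\nu+r$ elements. Together with (14) this proves the lemma. $\square$

**Lemma 2.** *Let $\mathcal I$ be $s$-covering. If $x\in K$ and $\phi(x,y)\le Q$, then*
$$\overline m(x)\le y+Q\quad\text{and}\quad\underline m(x)\ge y-Q.\tag{15}$$
*If $2s\le t$ and $\mathcal I$ is $2s$-covering, then $\underline m\le\overline m$.*

**Proof.** Let $J$ attain the minimum in the definition of $\phi(x,y)$. There is at least one $I\in\mathcal I$ with $I\supseteq J$, and every such $I$ satisfies $y-Q\le m_I(x)\le y+Q$. Using this $J$ in (6) gives (15).

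If $\mathcal I$ is $2s$-covering, then any two $s$-sets $J,J'$ are contained in a common $I_0\in\mathcal I$. Hence
$$\min_{I\in\mathcal I,\,I\supseteq J'}m_I(x)\le m_{I_0}(x)\le\max_{I\in\mathcal I,\,I\supseteq J}m_I(x).$$
Maximizing over $J'$ and minimizing over $J$ yields the second assertion. $\square$

**Proof of Theorem 1.** Apply Lemma 1 to each rule with $Y=m(X)$, $\nu=0$ and $r=s$, and denote the corresponding quantities by $\phi_p$ and $W_p$. The threshold $Q$ of rule $p$ is $R_p$. By the union bound and Markov's inequality,
$$\mathbf P\Big\{\max_{p}W_p>v\Big\}\le\frac M{v^s\binom{n+s}s}\le\frac{M\cdot s!}{(nv)^s}=\delta.$$
So with probability at least $1-\delta$
$$\mathbf P_X\big(\{x:\phi_p(x,m(x))>R_p\}\big)\le v\quad\text{for all }p\in\mathcal P.\tag{16}$$

a) Suppose that (16) holds and that $\mathcal I$ is $2s$-covering, hence also $s$-covering. For $x\in K$ with $\phi_{\hat p}(x,m(x))\le R_{\hat p}$, Lemma 2 and (7) give
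$$m(x)-R_{\hat p}\le\underline m_{\hat p}(x)\le m_n(x)\le\overline m_{\hat p}(x)\le m(x)+R_{\hat p}.$$
Since $R_{\hat p}=\min_pR_p\le\min_p\Delta_p$, this proves (9).

b) Suppose that (16) holds and that $\mathcal I$ is $s$-covering. The definition of $\gamma_p$ implies $\underline m_{\tilde p}-\gamma_{\tilde p}\le\tilde m_n\le\overline m_{\tilde p}+\gamma_{\tilde p}$ on $K$. By (15), every $x\in K$ with $\phi_{\tilde p}(x,m(x))\le R_{\tilde p}$ satisfies
$$|\tilde m_n(x)-m(x)|\le R_{\tilde p}+\gamma_{\tilde p}=\min_p\,(R_p+\gamma_p).$$
Each of $\underline m_p(x)$ and $\overline m_p(x)$ equals $m_{I,p}(x)$ for some $I\in\mathcal I$, and so lies within $\Delta_p$ of $m(x)$ for $x\in K$. Hence $\gamma_p\le\Delta_p$ and $R_p+\gamma_p\le2\Delta_p$.

c) The case $\pi=1$ is obvious. A fixed $r$-set is contained in $\binom{n-r}{t-r}$ sets of size $t$, and
$$\pi\binom{n-r}{t-r}=B\cdot\binom tr\Big/\binom nr\ge B\cdot\Big(\frac t{en}\Big)^r.$$
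Now (10) follows from $1-\pi\le e^{-\pi}$ and the union bound. $\square$

**Proof of Theorem 4.** Take $K=\mathbb R^d$. By Lemma 2 we have $\underline m\le m_n\le\overline m$, and $\phi(x,y)\le Q$ implies $|y-m_n(x)|\le Q$. Thus $V\le W$, and (13) follows from Lemma 1. $\square$

### 4.3 Proof of Theorem 2

We build $m$ from many binary coefficients, each visible on its own small set, so that a few of these sets are missed by the sample. Each rule assumes a particular checksum of the coefficients. The rule with the correct checksum recovers $m$ from every subsample, but the data do not reveal the missing coefficients.

Let $a_r$ be the expected number of $r$-subsets of $[n]$ which are contained in some member of $\mathcal I$.

**Lemma 3.** *Let $\tau,\lambda\in\mathbb N$ and $D\ge1$ satisfy*
$$a_r\le D\cdot\binom\tau r\quad(r=0,\dots,n)\tag{17}$$
*and*
$$M\ge48\cdot D\cdot e^{2\lambda+2}.\tag{18}$$
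*Then the conclusion of Theorem 2 holds with $c_1w$ replaced by $\frac1{12}\min\{1,\lambda/\tau\}$.*

**Proof.** *In the first step of the proof* we define the functions and the rules. Set
$$\epsilon=\frac1{2\tau},\qquad L=\big\lceil\lambda(1-\epsilon)^{-n}\big\rceil.$$
Then $(1-\epsilon)^\tau\ge1/2$ and $\lambda\le L(1-\epsilon)^n\le\lambda+1$.

Partition $[0,1]$ into intervals indexed by $z\in\{0,1\}^L$, of lengths $\epsilon^{|z|}(1-\epsilon)^{L-|z|}$, where $|z|$ is the number of ones in $z$. Let $A_j$ be the union of the intervals with $z_j=1$. Under $\mathbf P_X$ the sets $A_1,\dots,A_L$ are independent and have measure $\epsilon$. For $c\in\{0,1\}^L$ define the integer-valued function
$$g_c=\sum_{j=1}^L2^{j-1}c_j\mathbf 1_{A_j}.$$
By uniqueness of binary expansions, $g_c(x)\ne g_{c'}(x)$ if and only if $x\in A_j$ for some $j$ with $c_j\ne c_j'$.

We regard $\{0,1\}^L$ as a vector space over the field with two elements. Let $\ell=\lfloor\log_2M\rfloor$ and let $H$ be a binary $\ell\times L$ matrix, to be chosen below. There are at most $M$ nonempty sets of the form
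$$\mathcal F_p=\{g_c:Hc=p\}\qquad(p\in\{0,1\}^\ell).$$
Our rules are the least squares estimates over these sets, with ties broken by a fixed ordering of the functions. We repeat rules if necessary to obtain exactly $M$.

*In the second step of the proof* we choose $H$. For $u\in\{0,1\}^L$ set
$$J(u)=\Big\{i\in[n]:X_i\in\bigcup_{j:\,u_j=1}A_j\Big\}.$$
For every $c$, this is the set of indices $i$ with $g_{c+u}(X_i)\ne g_c(X_i)$. Let $E_H$ be the event that there are $u\ne0$ and $I\in\mathcal I$ with $Hu=0$ and $J(u)\subseteq I$. This event does not depend on $m$.

Suppose $E_H$ does not occur, and let $m=g_c$ and $p=Hc$. For every $I\in\mathcal I$, the function $m$ is then the only member of $\mathcal F_p$ which interpolates the data outside $I$. Hence $m_{I,p}=m$, and $\Delta_p=0$.

If $|u|=j$, then each $i$ belongs to $J(u)$ independently with probability $1-(1-\epsilon)^j$. So for $J\subseteq[n]$
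$$\mathbf P\{J(u)=J\}=(1-\epsilon)^{jn}\big((1-\epsilon)^{-j}-1\big)^{|J|}.$$
Since $\mathcal I$ is independent of the data, (17) and the binomial theorem yield
$$\begin{aligned}\mathbf P\{J(u)\subseteq I\text{ for some }I\in\mathcal I\}&=(1-\epsilon)^{jn}\sum_{r=0}^na_r\big((1-\epsilon)^{-j}-1\big)^r\\&\le D\,(1-\epsilon)^{jn}(1-\epsilon)^{-j\tau}\le D\,\big(2(1-\epsilon)^n\big)^j.\end{aligned}$$
For fixed $u\ne0$, a fraction $2^{-\ell}\le2/M$ of all matrices $H$ satisfies $Hu=0$. The average of $\mathbf P(E_H)$ over all $H$ is therefore at most
$$\frac{2D}M\sum_{j=1}^L\binom Lj\big(2(1-\epsilon)^n\big)^j\le\frac{2D}M\exp\big(2L(1-\epsilon)^n\big)\le\frac{2De^{2\lambda+2}}M\le\frac1{24}.$$
We fix a matrix $H$ with $\mathbf P(E_H)\le1/24$.

*In the third step of the proof* we bound the error of an arbitrary estimate $\hat m$. Let $m=g_C$, where $C$ is uniformly distributed on $\{0,1\}^L$ and independent of everything else. Let $\Gamma$ be the set of those $j$ for which $A_j$ contains none of $X_1,\dots,X_n$, and let $A=\bigcup_{j\in\Gamma}A_j$.

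The variable $|\Gamma|$ is binomial with mean $L(1-\epsilon)^n\ge\lambda$. A median of a binomial distribution is at least the integer part of its mean (Kaas and Buhrman (1980)), so $\mathbf P\{|\Gamma|\ge\lambda\}\ge1/2$. On this event
$$\mathbf P_X(A)=1-(1-\epsilon)^{|\Gamma|}\ge1-e^{-\lambda/(2\tau)}\ge\tfrac13\min\{1,\lambda/\tau\}.\tag{19}$$

Condition on $X_1,\dots,X_n$, on $\mathcal I$, on the randomization of the estimate and on $(C_j)_{j\notin\Gamma}$. This determines $\hat m$, while the $C_j$ with $j\in\Gamma$ remain independent and uniform. For $x\in A$, the value $g_C(x)$ is then uniformly distributed on a set of at least two integers. At most one integer has distance less than $1/2$ from $\hat m(x)$. Thus
$$F=\mathbf P_X\big(\{x\in A:|\hat m(x)-g_C(x)|\ge1/2\}\big)$$
has conditional expectation at least $\mathbf P_X(A)/2$. Since $F\le\mathbf P_X(A)$, it follows that $F\ge\mathbf P_X(A)/4$ with conditional probability at least $1/3$.

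Combining this with (19) and the second step, we obtain
$$\mathbf P\Big\{\min_p\Delta_p=0\ \text{ and }\ F\ge\tfrac1{12}\min\{1,\lambda/\tau\}\Big\}\ge\frac12\cdot\frac13-\frac1{24}=\frac18.$$
The same bound must hold for at least one fixed value of $C$. $\square$

**Proof of Theorem 2.** Set $c_2=e^{24}$. It suffices to prove (11) with some absolute constant in each of the following cases.

*Small $M$.* Let $2\le M<e^{24}$. Then (ii) does not occur, and in (i) and (iii) we have $w\le24e^{24}/n$. Let $A=[0,1/(2n)]$. Let one rule always return $0$ and the others $\mathbf 1_A$, and let $m$ be one of these two functions, so that $\min_p\Delta_p=0$.

With probability at least $1/2$ no $X_i$ lies in $A$, and then the data are the same for both functions. In that case $\hat m$ has distance at least $1/2$ from one of the two functions on at least half of $A$. So for one choice of $m$, the set in (11) has measure at least $1/(4n)$ with probability at least $1/4$. From now on let $M\ge e^{24}$.

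*Cases (i) and (ii).* Take $\lambda=\lfloor(\log M)/8\rfloor\ge(\log M)/12$. In case (i), condition (17) holds with $\tau=n$ and $D=1$. In case (ii), it holds with $\tau=t$ and $D=B$. In both cases $D\le M^{1/2}$, and
$$48De^{2\lambda+2}\le e^6M^{1/2}M^{1/4}\le M.$$
Lemma 3 gives the assertion.

*Case (iii).* If $M^{1/s}<e^9$ or $n<2s$, then $s\le\log M$ implies $w\le e^9\min\{1,(\log M)/n\}$, and case (i) applies. Otherwise set
$$\tau=\max\big\{t,\ 2s,\ \lceil e^9nM^{-1/s}\rceil\big\},\qquad D=\Big(\frac{en}\tau\Big)^s,\qquad\lambda=s,$$
and note that $\tau\le n$. For $r\ge s$ we use $t\le\tau$ to get
$$a_r\le B\binom tr\le\Big(\frac{en}t\Big)^s\Big(\frac t\tau\Big)^r\binom\tau r\le D\binom\tau r.$$
For $r<s$ we use $r\le\tau/2$ to get
$$a_r\le\frac{n^r}{r!}\le\Big(\frac{2n}\tau\Big)^r\binom\tau r\le D\binom\tau r.$$
This proves (17). Since $D\le e^{-8s}M$, we have $48De^{2s+2}\le e^{6-6s}M\le M$, which is (18). Finally,
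$$\frac\lambda\tau\ge\min\Big\{\frac st,\ \frac12,\ \frac{sM^{1/s}}{2e^9n}\Big\}\ge\frac w{2e^9},$$
and Lemma 3 completes the proof. $\square$

### 4.4 Proof of Theorem 3

a) Let $G_n(y)=\mathbf P_X(\{x:m_n(x)\le y\})$. The Dvoretzky–Kiefer–Wolfowitz inequality in the form of Massart (1990), applied conditionally on the data, states that
$$\mathbf P\Big\{\sup_y|\hat G(y)-G_n(y)|>\epsilon\,\Big|\,\mathcal D_n\Big\}\le2e^{-2N\epsilon^2}\qquad(\epsilon>0).$$
On the event (9) we have $|m_n-m|\le R_{\hat p}$ outside a set of measure at most $v+\mathbf P_X(K^c)$. Hence with probability at least $1-2\delta$
$$G(y)\le\hat G(y+R_{\hat p})+\eta\quad\text{and}\quad\hat G(y)\le G(y+R_{\hat p})+\eta\qquad(y\in\mathbb R).$$
On this event $G(y)\ge\alpha+\eta$ implies $\hat G(y+R_{\hat p})\ge\alpha$, and the same is true with $G$ and $\hat G$ interchanged. Therefore
$$\hat q_\alpha\le q_{\alpha+\eta}+R_{\hat p}\quad\text{and}\quad q_\alpha\le\hat q_{\alpha+\eta}+R_{\hat p}\qquad(\alpha\in\mathbb R).\tag{20}$$
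The second inequality at level $\alpha$ and the first at level $\alpha-\eta$ give the assertion.

b) Fix $\delta\in(0,1)$; the estimate does not depend on $\delta$. Since $s=\lceil\log M_n\rceil$, we have $v\le es/(\delta n)$. So for a constant $c(\delta)$
$$\eta\le c(\delta)\cdot\Big(\frac{\log M_n}n+\mathbf P_X(K_n^c)+\frac1{\sqrt{N_n}}\Big)\to0.$$
The density of $m(X)$ is at least some $c_4>0$ near $q_\alpha$, so $|q_{\alpha\pm\eta}-q_\alpha|\le\eta/c_4$ for large $n$. By (20), with probability at least $1-2\delta$,
$$q_{\alpha-\eta}-R_{\hat p}\le\hat q_\alpha\le q_{\alpha+\eta}+R_{\hat p},$$
and consequently $|\hat q_\alpha-q_\alpha|\le\min_p\Delta_p+\eta/c_4$. As $\delta$ was arbitrary, the assertion follows. $\square$

## References

[1] Arlot, S. and Celisse, A. (2010). A survey of cross-validation procedures for model selection. *Statistics Surveys*, **4**, pp. 40–79.

[2] Barber, R. F., Candès, E. J., Ramdas, A. and Tibshirani, R. J. (2021). Predictive inference with the jackknife+. *Annals of Statistics*, **49**, pp. 486–507.

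[3] Bian, M. and Barber, R. F. (2023). Training-conditional coverage for distribution-free predictive inference. *Electronic Journal of Statistics*, **17**, pp. 2044–2066.

[4] Bousquet, O. and Elisseeff, A. (2002). Stability and generalization. *Journal of Machine Learning Research*, **2**, pp. 499–526.

[5] Campi, M. C. and Garatti, S. (2008). The exact feasibility of randomized solutions of uncertain convex programs. *SIAM Journal on Optimization*, **19**, pp. 1211–1230.

[6] Enss, G. C., Kohler, M., Krzyżak, A. and Platz, R. (2016). Nonparametric quantile estimation based on surrogate models. *IEEE Transactions on Information Theory*, **62**, pp. 5727–5739.

[7] Fang, J., Dong, W. and Yi, K. (2022). Shifted inverse: A general mechanism for monotonic functions under user differential privacy. In: *Proceedings of the ACM SIGSAC Conference on Computer and Communications Security*.

[8] Gu, Y. and Rey, C. (2024). Deterministic computation of quantiles in a Lipschitz framework. arXiv:2405.10638.

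[9] Kaas, R. and Buhrman, J. M. (1980). Mean, median and mode in binomial distributions. *Statistica Neerlandica*, **34**, pp. 13–18.

[10] Kearns, M. and Ron, D. (1999). Algorithmic stability and sanity-check bounds for leave-one-out cross-validation. *Neural Computation*, **11**, pp. 1427–1453.

[11] Kohler, M. and Krzyżak, A. (2016). Adaptive estimation of quantiles in a simulation model. Preprint, version of September 25, 2016.

[12] Liang, R. and Barber, R. F. (2023). Algorithmic stability implies training-conditional coverage for distribution-free prediction methods. arXiv:2311.04295.

[13] Linder, E., Raskhodnikova, S., Smith, A. and Steinke, T. (2025). Privately evaluating untrusted black-box functions. In: *Proceedings of the 57th Annual ACM Symposium on Theory of Computing*.

[14] Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Annals of Probability*, **18**, pp. 1269–1283.

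[15] Nachum, I., Urbanke, R. and Weinberger, T. (2026). Minimax limits of k-fold cross-validation via majority. arXiv:2605.25859.

[16] Slepian, D. and Wolf, J. K. (1973). Noiseless coding of correlated information sources. *IEEE Transactions on Information Theory*, **19**, pp. 471–480.

[17] Steinke, G. F. and Steinke, T. (2025). Privately estimating black-box statistics. arXiv:2510.00322.

[18] van der Vaart, A. W., Dudoit, S. and van der Laan, M. J. (2006). Oracle inequalities for multi-fold cross validation. *Statistics & Decisions*, **24**, pp. 351–371.

[19] Vovk, V. (2012). Conditional validity of inductive conformal predictors. In: *Proceedings of the Asian Conference on Machine Learning*, pp. 475–490.

[20] Wendland, H. (2005). *Scattered Data Approximation.* Cambridge University Press.

[21] Wilks, S. S. (1941). Determination of sample sizes for setting tolerance limits. *Annals of Mathematical Statistics*, **12**, pp. 91–96.
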